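# Dimension-Free Bounds on the Expected Information Gain of Polynomial Models via Local Gaussian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimal experimental design (BOED) for nonlinear inverse problems relies on Gaussian approximations of the expected information gain (EIG). These are usually justified by weak nonlinearity or small noise. We show that polynomial models need neither. Consider a Gaussian prior, additive Gaussian noise, a fixed design and a forward map of degree at most $q$. Let $\Lambda$ be the prior average of the EIG of the linearized model, with the noise level multiplied by $eq$. We prove
$$\Lambda\le \mathrm{EIG}\le 40q^2\Lambda$$
in all parameter and data dimensions and at all noise levels, however many modes the posterior has. The factor $40q^2$ drops to $1+\delta$ if the noise in the upper bound is rescaled by a constant depending only on $q$ and $\delta$. For adaptive policies the lower bound persists up to a factor $e/(e+1)$, and the upper bound holds with the locally optimal design in place of the realized one. For a class of analytic models that includes a heat equation with lognormal diffusivity, the fixed-design comparison holds up to a small additive error and a factor polylogarithmic in the signal-to-noise ratio. Finally, for polynomial models and finitely many candidate experiments, a gradient-free ensemble method finds a batch that is optimal up to a factor $O(q^2)$ and a prescribed additive error. Its number of forward evaluations is polynomial and does not depend on the parameter dimension.

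**Key words.** optimal experimental design, Bayesian inverse problems, Laplace approximation, ensemble methods, functional inequalities

**AMS subject classifications.** 62K05, 62F15, 60E15, 65C05

## 1. Introduction

The EIG measures how much an experiment is expected to reveal about an unknown parameter. For a linear Gaussian model it is a log-determinant. For a nonlinear model it involves the evidence of every possible outcome, so large-scale design methods replace it by a Gaussian surrogate. Their usefulness depends on whether a large surrogate value implies an informative experiment, and conversely.

Gruhlke, Hanu, Schillings and Wacker [10] build a gradient-free sequential design method on two such surrogates. A Gaussian fitted to an ensemble gives bounds that become tight for nearly linear models. A Laplace approximation parametrized by the observation gives a bound that becomes tight when the posterior concentrates at one nondegenerate point. This leaves out problems that are at once strongly nonlinear, high-dimensional and moderately noisy. There the posterior may have exponentially many modes or lie along a curved set, and the fitted Gaussian bounds can be wrong by an unbounded factor (Section 5.1).

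We show that, for polynomial forward maps, a local Gaussian approximation determines the EIG up to a constant even in this regime. The constant depends only on the degree. The surrogate is a single expectation over the prior and can be evaluated with small ensembles of forward solves.

### 1.1. Literature overview

The averaged log-determinant studied here is the classical Bayesian D-optimality criterion [4]. Its agreement with the EIG for many data or small noise in fixed dimension is well known [6, 15]. Convergence of the underlying Laplace approximation is treated in [10, 21]. Wu, Chen and Ghattas [24] evaluate Laplace approximations at prior samples to solve large PDE-constrained design problems. A related Fisher information formula is used in neuroscience [2], although it is not a lower bound in general [23].

Nonasymptotic upper bounds follow from Efroimovich's inequality [1] and from logarithmic Sobolev inequalities [7, 14]. These bounds take the trace of the Fisher information, or average it before taking the determinant. Either step can cost an unbounded factor for quadratic maps. Doumbouya, Vidard and Zahm [8] recently gave two-sided bounds whose gap is controlled by the nonlinearity and vanishes for linear Gaussian models. A lower bound based on an approximation error model appears in [16]. Contrastive lower bounds [9] apply to general models but cannot exceed the logarithm of the sample size. We know of no earlier two-sided comparison for general polynomial maps that is uniform in both dimensions and in the noise level, even for degree two.

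Our proofs draw on several geometric ideas. Bounding the size of an image by the singular values of the Jacobian is the subject of Yomdin's quantitative Sard theorem [25], whose constants depend on the dimension. Our lower bound develops Kane's strong anticoncentration principle [12], whose constants grow with the number of polynomials. The use of martingales on complex varieties to prove Gaussian inequalities is due to Klartag [13]. We also use the heat kernel comparison of Cheng, Li and Yau [5], hypercontractivity [17] in its entropic form [3], and the Maurey–Pisier rotation [20]. Replacing derivatives by a tightly clustered ensemble is a known device; see [19].

### 1.2. Main ideas and contributions of the paper

The linearized model can mislead in two ways. It overestimates the information when many parameters produce the same data. We control this by counting preimages with Bézout's theorem on random spheres of every dimension. It underestimates the information when the forward map has a large image despite a Jacobian of small effective rank. To exclude this, we move the true parameter by Brownian motion on the graph of the complexified forward map. The motion loses part of the parameter while nearly preserving the predicted data, and its entropy cost is bounded by a log-determinant. Hypercontractivity turns that cost into a bound on the EIG.

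All of the following results assume a Gaussian prior and additive Gaussian noise.

- *Two-sided bounds for polynomial models.* For fixed designs, the local Gaussian criterion determines the EIG within a factor $40q^2$ (Theorem 3.2). At bounded degree, the relative error of the unscaled criterion tends to zero whenever its value per effective dimension diverges (Corollary 3.3). No identifiability condition is used.
- *Bounds for sequential policies.* For polynomial models, the criterion bounds the total gain of every adaptive policy from below. The average locally optimal value bounds it from above (Theorem 3.4).
- *Analytic models.* The fixed-design comparison extends to nonpolynomial maps, with an additive Hermite truncation error (Theorem 3.5).
- *A gradient-free design guarantee.* For polynomial models and a finite candidate set, local ensembles and greedy selection give an approximately optimal batch at a cost in forward solves that is independent of the parameter dimension (Theorem 4.1).

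Section 2 fixes the setting and Section 3 states the bounds. Section 4 gives the algorithm, Section 5 treats examples, and Section 6 concludes. The main proofs are in Appendix A.

### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $DF$ for the Jacobian of $F$, and $I(\cdot\,;\cdot)$ for mutual information. The letter $\xi$ denotes a vector in $\mathbb C^d$ whose real and imaginary parts are independent $\mathcal N(0,I_d)$ vectors, independent of everything else. For a real or complex matrix $X$, set
$$\psi(X)=\tfrac12\log\det(I+X^*X).$$
We use three properties of this function.

**(P1)** The map $\beta\mapsto\psi(\beta X)$, $\beta>0$, is nondecreasing, concave in $\beta^2$ and convex in $\log\beta$. In particular $\psi(\beta X)\ge\beta^2\psi(X)$ for $\beta\le1$.

**(P2)** We have $\psi(X+X')\le2\psi(X)+\|X'\|^2$. Indeed, $(X+X')^*(X+X')\preceq 2X^*X+2X'^*X'$, and $\det(I+P+Q)\le\det(I+P)\det(I+Q)$ for $P,Q\succeq0$.

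**(P3)** The function $\psi$ is plurisubharmonic, because $e^{2\psi(X)}$ is one plus the sum of the squared moduli of all minors of $X$.

## 2. Sequential Bayesian optimal experimental design

Let $u\sim\mathcal N(0,I_d)$, and consider the observations
$$y_n=G(u,p_n)+\eta_n,\qquad n=1,\dots,N,$$
with designs $p_n\in\mathcal D$ and independent noise $\eta_n\sim\mathcal N(0,I_k)$. A prior $\mathcal N(m_0,\Sigma_0)$ and a noise covariance $\Gamma$ are covered by passing to the map $\Gamma^{-1/2}G(m_0+\Sigma_0^{1/2}u,p)$. This does not increase the polynomial degree.

A *policy* $\mathbf p$ chooses each $p_n$ as a measurable function of $y_1,\dots,y_{n-1}$. A *fixed design* is a constant policy, that is, an element of $\mathcal D^N$. We stack the observations as $y=G_{\mathbf p}(u)+\eta\in\mathbb R^{Nk}$.

### 2.1. Utility function

The utility of a policy is
$$\mathrm{EIG}(\mathbf p)=I(u;y)=\sum_{n=1}^N I(u;y_n\mid y_1,\dots,y_{n-1}).$$
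For a fixed design and a large ensemble, the Gaussian upper bound of [10] is the first of the quantities
$$\tfrac12\log\det\big(I+\operatorname{Cov}G_{\mathbf p}(u)\big),\qquad \tfrac12\log\det\big(I+\mathbb E\,DG_{\mathbf p}(u)^\top DG_{\mathbf p}(u)\big).\tag{2.1}$$
The second is Efroimovich's upper bound [1].

### 2.2. Local Gaussian criterion

We keep the expectation outside the determinant. For $\beta>0$, define
$$\Lambda_\beta(\mathbf p)=\mathbb E\,\psi\big(\beta DG_{\mathbf p}(u)\big)=\tfrac12\,\mathbb E\log\det\Big(I+\beta^2\sum_{n=1}^N DG(u,p_n)^\top DG(u,p_n)\Big).$$
Derivatives are taken in $u$ with the designs held fixed. For a policy, the expectation is over the joint law of $u$ and the realized designs. For a fixed design, $\Lambda_\beta$ is the average EIG of the model linearized at a prior sample, with the noise level divided by $\beta$. We also need
$$\Lambda^*_\beta=\mathbb E\max_{\mathbf p\in\mathcal D^N}\psi\big(\beta DG_{\mathbf p}(u)\big),$$
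the average value of the design that is locally D-optimal at $u$.

## 3. Local Gaussian approximations for EIG estimation

**Assumption 3.1.** The design space $\mathcal D$ is a compact metric space. Each $G(\cdot,p)$ is a polynomial map of total degree at most $q$, where $q\ge1$, and its coefficients are continuous in $p$.

The size of the coefficients, and hence the noise level, does not enter any constant in Sections 3.1 and 3.2.

### 3.1. Fixed designs

**Theorem 3.2.** *Under Assumption 3.1, every fixed design satisfies*
$$\Lambda_{1/(eq)}(\mathbf p)\ \le\ \mathrm{EIG}(\mathbf p)\ \le\ 40q^2\,\Lambda_{1/(eq)}(\mathbf p).\tag{3.1}$$
*Moreover, for every $\delta\in(0,1]$,*
$$\mathrm{EIG}(\mathbf p)\le(1+\delta)\,\Lambda_{q(8/\delta)^q}(\mathbf p).\tag{3.2}$$

*Proof.* See Appendices A.1 and A.3. ∎

To compare with the unscaled criterion $\Lambda_1$, let $H=DG_{\mathbf p}(u)^\top DG_{\mathbf p}(u)$ and define the effective dimension $d_{\rm eff}=\mathbb E\operatorname{trace}\big(H(I+H)^{-1}\big)$.

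**Corollary 3.3.** *In the setting of Theorem 3.2, we have $(eq)^{-2}\Lambda_1\le\mathrm{EIG}\le40q^2\Lambda_1$ and*
$$\Lambda_1-d_{\rm eff}\log(eq)\ \le\ \mathrm{EIG}\ \le\ (1+\delta)\Big(\Lambda_1+\tfrac12q^2(8/\delta)^{2q}\,d_{\rm eff}\Big).$$
*Hence $\mathrm{EIG}/\Lambda_1\to1$ along every sequence of models of bounded degree for which $d_{\rm eff}/\Lambda_1\to0$. The dimensions may vary arbitrarily along the sequence.*

*Proof.* The first claim follows from (3.1) and (P1). The derivative of $\Lambda_\beta$ at $\beta=1$ is $d_{\rm eff}$, so (P1) gives
$$\Lambda_1+d_{\rm eff}\log\beta\le\Lambda_\beta\le\Lambda_1+\tfrac12(\beta^2-1)d_{\rm eff}.$$
Insert this into (3.1) and (3.2). For the last claim, pass to the limit with $\delta$ fixed and then let $\delta\to0$. ∎

The small-noise limit of any fixed nonconstant polynomial model is a special case, since there $d_{\rm eff}\le d$ and $\Lambda_1\to\infty$.

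### 3.2. Sequential designs

**Theorem 3.4.** *Under Assumption 3.1, every policy satisfies*
$$\frac{e}{e+1}\,\Lambda_{1/(eq)}(\mathbf p)\ \le\ \mathrm{EIG}(\mathbf p)\ \le\ 40q^2\,\Lambda^*_{1/(eq)}.\tag{3.3}$$
*It also satisfies, for every $\tau>0$ and with $b_\tau=\sinh(\tau/2)\sqrt{\cosh\tau}$,*
$$\mathrm{EIG}(\mathbf p)\le2\coth^2(\tau/2)\;\mathbb E\,\psi\big(b_\tau\,DG_{\mathbf p}(u+\xi\sinh\tau)\big).\tag{3.4}$$

*Proof.* See Appendices A.1 and A.3. ∎

The degree does not appear in (3.4), which evaluates the Jacobian at complex points. As $\tau\to0$, its right-hand side tends to the logarithmic Sobolev bound $\frac12\mathbb E\|DG_{\mathbf p}(u)\|^2$. For $\tau>0$ it grows only logarithmically in each singular value.

Neither side of (3.3) involves a normalizing constant or a posterior density. Together with (3.1), the theorem also limits the benefit of adaptivity. No policy outperforms the best fixed design by more than the factor
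$$40q^2\,\Lambda^*_{1/(eq)}\Big/\max_{\mathbf p\in\mathcal D^N}\Lambda_{1/(eq)}(\mathbf p).$$

### 3.3. Nonpolynomial forward maps

**Theorem 3.5.** *Fix a design for which $G_{\mathbf p}$ and its weak derivative are square integrable under the prior. For $q\ge1$, let $P_q$ be its Hermite expansion truncated at total degree $q$, and put $\varepsilon_q=\mathbb E\|D(G_{\mathbf p}-P_q)(u)\|^2$. Then*
$$\tfrac14\Lambda_{1/(eq)}(\mathbf p)-\varepsilon_q\ \le\ \mathrm{EIG}(\mathbf p)\ \le\ 160q^2\Lambda_{1/(eq)}(\mathbf p)+12\varepsilon_q.\tag{3.5}$$
*Suppose also that, for some $S>0$ and $B\ge1$,*
$$\mathbb E\|D^mG_{\mathbf p}(u)\|^2\le S\,(mB)^{2m}\qquad\text{for all }m\ge1.\tag{3.6}$$
*Then for every $\varepsilon>0$ there is $q=O\big(B^2\log^2(2+SB^2/\varepsilon)\big)$ with $\varepsilon_q\le\varepsilon$.*

*Proof.* See Appendix A.4. ∎

The criterion in (3.5) is that of the original map. The polynomial $P_q$ is needed only in the proof.

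## 4. Algorithm description

We estimate $\Lambda_{1/(eq)}$ by applying the first formula in (2.1) to many small ensembles, each clustered around its own prior sample.

**Algorithm 1** (gradient-free design with local ensembles). The inputs are a finite set $\mathcal D$, integers $N,q,M,J$, and an angle $h>0$.

1. Draw independent prior samples $u^{(i)}$ and $v^{(i,j)}$ for $i\le M$ and $j\le J$. Set $u^{(i,j)}=u^{(i)}\cos h+v^{(i,j)}\sin h$.
2. For each $p\in\mathcal D$, form the matrix $A_i(p)\in\mathbb R^{k\times J}$ with columns
$$\frac{G(u^{(i,j)},p)-G(u^{(i)},p)}{eqh\sqrt J},\qquad j=1,\dots,J.$$
3. Define
$$\widetilde\Lambda(p_1,\dots,p_n)=\frac1{2M}\sum_{i=1}^M\log\det\Big(I_J+\sum_{l=1}^nA_i(p_l)^\top A_i(p_l)\Big).$$
4. For $n=1,\dots,N$, choose $p_n^\dagger$ to maximize $\widetilde\Lambda(p_1^\dagger,\dots,p_{n-1}^\dagger,p)$ over $p\in\mathcal D$.

The algorithm uses $|\mathcal D|M(J+1)$ forward evaluations.

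**Theorem 4.1.** *Let Assumption 3.1 hold with $\mathcal D$ finite. Let $S\ge1$ bound $\operatorname{trace}\operatorname{Cov}G(u,p)$ for all $p$, let $r=Nk$, and let $\varepsilon,\alpha\in(0,1)$. Choose*
$$J=2r+2,\qquad h=\frac{\varepsilon}{qr\sqrt S},\qquad M\ge C\,\frac{r^2\log^2(1+S)}{\varepsilon^2}\log\frac{2|\mathcal D|^N}{\alpha},$$
*where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\alpha$,*
$$\mathrm{EIG}(\mathbf p^\dagger)\ge\frac1{127q^2}\max_{\mathbf p\in\mathcal D^N}\mathrm{EIG}(\mathbf p)-\varepsilon.$$

*Proof.* See Appendix A.5. ∎

## 5. Examples

### 5.1. Quadratic model

Let $m\ge3$ and $u=(x,w)\in\mathbb R^m\times\mathbb R^{m^2}$. Take $N=1$ and
$$G(u)=\big((x_ix_j)_{i<j},\ \tfrac12|w|^2\big).$$
The components of $G$ are uncorrelated with variance at least one, and $\mathbb E\,ww^\top=I$. Both upper bounds in (2.1) are therefore at least $\frac12\binom m2\log2$. Since $G$ is even, $u$ and $y$ are uncorrelated, and the moment-matched Gaussian lower bound of [10] is zero.

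The Jacobian has rank at most $m+1$, and $\mathbb E\|DG\|^2\le2m^2$. Jensen's inequality gives $\Lambda_1\le\frac{m+1}2\log(1+2m)$. The $x$-block of $DG^\top DG$ is
$$|x|^2I+xx^\top-2\operatorname{diag}(x_i^2),$$
which has at least $m-3$ eigenvalues no smaller than $|x|^2/2$. Thus $\Lambda_1\sim\frac m2\log m$ as $m\to\infty$, while $d_{\rm eff}\le m+1$. Corollary 3.3 yields
$$\mathrm{EIG}\sim\tfrac m2\log m.$$

Now offer a second design that observes $\lfloor m^2/4\rfloor$ coordinates of $w$ directly. Its EIG is $\frac12\lfloor m^2/4\rfloor\log2$, and both formulas in (2.1) are exact for it. Both therefore prefer the quadratic design, which delivers only a fraction $O(\log m/m)$ of the available information.

### 5.2. Dependence on the degree

Let $d=k=N=1$ and $G=t\,\mathsf h_j$, where $\mathsf h_j$ is the normalized Hermite polynomial of degree $j$. As $t\to0$, we have $\mathrm{EIG}\sim t^2/2$ and $\Lambda_\beta\sim j\beta^2t^2/2$. Comparing $j=1$ with $j=q$ shows that any bounds
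$$c_1\Lambda_\beta\le\mathrm{EIG}\le c_2\Lambda_\beta,\qquad c_1>0,$$
valid for all maps of degree at most $q$ must have $c_2/c_1\ge q$. Polynomial growth in $q$ is thus unavoidable in (3.1).

### 5.3. Heat equation

On a bounded Lipschitz domain, consider
$$\partial_tw-\nabla\cdot(\kappa\nabla w)=f(\cdot,p),\qquad\kappa=\exp\Big(a_0+\sum_{\ell=1}^du_\ell a_\ell\Big),$$
with zero initial and boundary values, real $a_\ell\in L^\infty$, and $f\in L^2(0,T;L^2)$. The observations are bounded linear functionals of $w(t_n)\in L^2$, such as local averages.

Replace $u$ by a complex vector $z$ with $\|\sum_\ell(\operatorname{Im}z_\ell)a_\ell\|_\infty<\pi/2$. Then $\operatorname{Re}\kappa$ is bounded below by a positive constant, so the problem is well posed and its solution is holomorphic in $z$. The energy inequality gives $\|w(t)\|_{L^2}\le\int_0^t\|f\|_{L^2}$. Hence $|G_{\mathbf p}(z)|^2\le S$ on this set, where $S$ depends only on the sources, the functionals and the noise level.

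Cauchy's formula with radii $1/(m\|a_{\ell_j}\|_\infty)$ now gives
$$|\partial_{\ell_1}\cdots\partial_{\ell_m}G_{\mathbf p}(u)|\le\sqrt S\,m^m\prod_{j=1}^m\|a_{\ell_j}\|_\infty.$$
So (3.6) holds with $B^2=\max\{1,\sum_{\ell\ge1}\|a_\ell\|_\infty^2\}$. For the coefficients $a_\ell=c\,\ell^{-2}\cos(\ell\pi x)$ used in [10], $B$ is bounded uniformly in $d$. For every fixed design, Theorem 3.5 then determines the EIG up to an additive error $O(\varepsilon)$ and a factor $O(\log^4(2+S/\varepsilon))$.

## 6. Conclusions

For polynomial models with Gaussian prior and noise, the singular values of the Jacobian at prior samples determine the EIG of a fixed design up to a factor depending only on the degree. The posterior itself need not be close to Gaussian. This gives a nonasymptotic justification of a widely used design criterion and of its gradient-free ensemble version.

The constants have not been optimized, and the best order of the factor in (3.1) lies between $q$ and $q^2$. For policies we bound the total gain, not the individual conditional gains. We have not proved the upper bound in (3.3) with $\Lambda_{1/(eq)}(\mathbf p)$ in place of $\Lambda^*_{1/(eq)}$. That statement would justify optimizing adaptive policies by the local criterion alone.

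## Appendix A. Proofs

We use the following standard facts.

**(F1)** (Donsker–Varadhan.) For probability measures $P,Q$ and $P$-integrable $f$,
$$\mathbb E_Pf\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^f.$$

**(F2)** ([11].) Let $X$ be square integrable, let $\eta$ be an independent standard Gaussian vector, and put $Y_t=\sqrt tX+\eta$. Then $\operatorname{mmse}(t)=\mathbb E|X-\mathbb E[X\mid Y_t]|^2$ is nonincreasing, and $I(X;Y_t)=\frac12\int_0^t\operatorname{mmse}(s)\,ds$.

**(F3)** ([17].) If $u,u'$ are jointly Gaussian standard vectors with $\mathbb E\,uu'^\top=\rho I$ and $0\le\rho\le1$, then for $f,g\ge0$,
$$\mathbb E\big[(f(u)g(u'))^{1/(1+\rho)}\big]\le\big(\mathbb Ef(u)\,\mathbb Eg(u')\big)^{1/(1+\rho)}.$$
By conditioning and Jensen's inequality, $g$ may also depend on a variable independent of $(u,u')$.

Throughout, $\beta_0=1/(\sqrt e\,q)$.

### A.1. Lower bounds

**Lemma A.1.** *Every polynomial map $F:\mathbb R^d\to\mathbb R^m$ of degree at most $q$ satisfies*
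$$\mathbb E\exp\Big(\psi(\beta_0DF(u))-\tfrac12|F(u)|^2\Big)\le1.$$

*Proof.* Fix $n\ge1$. For a matrix $B$ with $n$ columns, write $\operatorname{vol}(B)=\sqrt{\det B^\top B}$. The mean absolute determinant of an $n\times n$ standard Gaussian matrix is
$$c_n=2^{n/2}\,\Gamma\big(\tfrac{n+1}2\big)/\sqrt\pi.$$
The area of the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ satisfies $c_n|\mathbb S^n|=2(2\pi)^{n/2}$. Put $\omega(x)=\exp(-|x|^2/(2n+2))$ for $x\in\mathbb R^n$.

*Step 1: projection.* Let $A$ be an $n\times m$ standard Gaussian matrix. We claim that, for $B\in\mathbb R^{m\times n}$ and $x\in\mathbb R^m$,
$$\mathbb E\big[|\det AB|\,\omega(Ax)\big]\ge c_n\operatorname{vol}(B)\,e^{-|x|^2/2}.\tag{A.1}$$
We may assume that $B$ has rank $n$. Let the columns of $Q$ be an orthonormal basis of its range, and put $A_1=AQ$. Then $|\det AB|=|\det A_1|\operatorname{vol}(B)$.

Tilt the law of $A$ by $|\det A_1|/c_n$. Under the tilted law, $A_1$ is invariant under right rotations. Since $|\det|$ is homogeneous of degree $n$, the variable $\|A_1\|^2$ is $\chi^2$ with $n^2+n$ degrees of freedom. Hence $A_1^\top A_1$ has mean $(n+1)I$. The matrix $A(I-QQ^\top)$ keeps its law and remains independent of $A_1$. The tilted mean of $|Ax|^2$ is therefore at most $(n+1)|x|^2$, and Jensen's inequality gives (A.1).

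*Step 2: counting preimages.* Let $f:\mathbb R^{n+1}\to\mathbb R^m$ have degree at most $q$, and let $df$ be its differential along $\mathbb S^n$. Fix $A$ and $x\in\mathbb R^n$. By Bézout's theorem, the system $Af(a)=x$, $|a|^2=1$ has at most $2q^n$ nondegenerate solutions. The area formula gives
$$\int_{\mathbb S^n}|\det(A\,df)|\,\omega(Af)\le2q^n\int_{\mathbb R^n}\omega=2q^n\big(2\pi(n+1)\big)^{n/2}.$$
Averaging over $A$ and using (A.1), we obtain
$$\frac1{|\mathbb S^n|}\int_{\mathbb S^n}\operatorname{vol}(df)\,e^{-|f|^2/2}\le q^n(n+1)^{n/2}.$$
Apply this to $f(a)=F(Ua)$, where $U$ is a $d\times(n+1)$ standard Gaussian matrix. For each unit vector $a$, the vector $Ua$ and the restriction of $U$ to $a^\perp$ are independent and standard Gaussian. Thus, with $W$ a $d\times n$ standard Gaussian matrix independent of $u$,
$$\mathbb E\big[\operatorname{vol}(DF(u)W)\,e^{-|F(u)|^2/2}\big]\le q^n(n+1)^{n/2}.\tag{A.2}$$

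*Step 3: summation over $n$.* Let $\sigma_n(X)$ be the $n$th elementary symmetric polynomial of the eigenvalues $\lambda_i$ of $X^\top X$. By rotation invariance and the Cauchy–Binet formula, $\operatorname{vol}(XW)^2$ has the law of
$$\sum_{|T|=n}\Big(\prod_{i\in T}\lambda_i\Big)(\det W_T)^2,$$
where $W_T$ consists of the rows of $W$ indexed by $T$. Concavity of the square root gives $\mathbb E\operatorname{vol}(XW)\ge c_n\sqrt{\sigma_n(X)}$. Also,
$$e^{\psi(\beta X)}=\Big(\sum_{n\ge0}\beta^{2n}\sigma_n(X)\Big)^{1/2}\le\sum_{n\ge0}\beta^n\sqrt{\sigma_n(X)}.$$
Hence (A.2) implies
$$\Phi_\beta(F):=\mathbb E\,e^{\psi(\beta DF(u))-|F(u)|^2/2}\le1+\sum_{n\ge1}(\beta q)^n\frac{(n+1)^{n/2}}{c_n}.$$
By Stirling's formula, $c_n^{1/n}\sim\sqrt{n/e}$. The series therefore converges for $\beta<\beta_0$, and its value does not depend on $F$, $d$ or $m$.

*Step 4: tensorization.* The map $(u_1,\dots,u_l)\mapsto(F(u_1),\dots,F(u_l))$ also has degree at most $q$, and its value of $\Phi_\beta$ is $\Phi_\beta(F)^l$. These powers are bounded in $l$, so $\Phi_\beta(F)\le1$. Let $\beta\uparrow\beta_0$. ∎

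By (F1), the lemma implies that for every probability measure $\mu$,
$$\mathbb E_\mu\psi(\beta_0DF)\le D_{\rm KL}\big(\mu\,\|\,\mathcal N(0,I_d)\big)+\tfrac12\mathbb E_\mu|F|^2.\tag{A.3}$$

*Proof of the lower bound in (3.1).* Let $Y_t=\sqrt t\,G_{\mathbf p}(u)+\eta$ and $I(t)=I(u;Y_t)$. Given $Y_t$, apply (A.3) to the posterior and to
$$F=\sqrt t\,\big(G_{\mathbf p}-\mathbb E[G_{\mathbf p}(u)\mid Y_t]\big).$$
Averaging and using (F2), we get for almost every $t$
$$\Lambda_{\beta_0\sqrt t}\le I(t)+\tfrac t2\operatorname{mmse}(t)=\tfrac{d}{dt}\big(tI(t)\big).$$
Integrate over $(0,1)$. The left side is convex in $\log t$, and $\int_0^1\log t\,dt=-1$. Jensen's inequality gives $I(1)\ge\Lambda_{\beta_0/\sqrt e}=\Lambda_{1/(eq)}$. ∎

*Proof of the lower bound in (3.3).* Given $y$, the designs are determined. We may therefore apply (A.3) to the posterior and to $F=e^{-1/2}(G_{\mathbf p}-\mathbb E[G_{\mathbf p}(u)\mid y])$. Averaging gives
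$$\Lambda_{1/(eq)}(\mathbf p)\le\mathrm{EIG}(\mathbf p)+\frac1{2e}\sum_{n=1}^N\mathbb E\big|G(u,p_n)-\mathbb E[G(u,p_n)\mid y]\big|^2.$$
The $n$th summand can only increase if we condition on $y_1,\dots,y_n$ instead of $y$. By (F2), applied conditionally on $y_1,\dots,y_{n-1}$, it is then at most $2I(u;y_n\mid y_1,\dots,y_{n-1})$. The right side is thus at most $(1+1/e)\,\mathrm{EIG}(\mathbf p)$. ∎

### A.2. Two lemmas on complex perturbations

**Lemma A.2.** *Let $F:\mathbb C^d\to\mathbb C^m$ be a holomorphic polynomial map with $F(0)=0$. There is a random vector $\zeta\in\mathbb C^d$, whose law depends measurably on the coefficients of $F$, such that:*

1. *$\mathbb EF(\zeta)=0$ and $\mathbb E|\operatorname{Re}F(\zeta)|^2=\mathbb E|\operatorname{Im}F(\zeta)|^2<\infty$;*
2. *$\mathbb E\psi(cDF(\zeta))\le\mathbb E\psi(cDF(\xi))$ for every $c>0$;*
3. *$D_{\rm KL}(\operatorname{law}\zeta\,\|\operatorname{law}\xi)+\frac12\mathbb E|F(\zeta)|^2\le2\,\mathbb E\psi(DF(\zeta))$.*

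*Proof.* The graph $\Sigma=\{x=(z,F(z))\}\subset\mathbb C^{d+m}$ is a closed complex submanifold, and hence a Kähler manifold. In the coordinate $z$, its metric is $g=I+DF^*DF$ and its volume element is $\det g=e^{2\psi(DF)}$. Its Laplace–Beltrami operator is
$$\Delta_\Sigma w=4\operatorname{trace}(g^{-1}\mathsf Lw),\qquad\mathsf Lw=(\partial_{\bar z_j}\partial_{z_l}w)_{j,l}.$$
In particular, holomorphic functions are harmonic, and $\Delta_\Sigma|x|^2=4d$.

Let $X_t=(\zeta_t,F(\zeta_t))$ be Brownian motion on $\Sigma$, with generator $\frac12\Delta_\Sigma$, started at $0$. Equivalently, $d\zeta_t=g(\zeta_t)^{-1/2}dW_t$ for a complex Brownian motion $W$ with $W_1\sim\xi$. This equation gives the measurable dependence on $F$. We take $\zeta=\zeta_1$.

*Property 1.* Stopping at the exit times from balls bounds the second moment of $X_t$ by $2dt$. So $X$ does not explode and is a square integrable martingale, which gives $\mathbb EF(\zeta)=0$. The process $\sum_jF_j(\zeta_t)^2$ is a local martingale. It is dominated by $\sup_{t\le1}|X_t|^2$, which is integrable by Doob's inequality, so its mean is zero. Taking real parts proves the second identity.

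*Property 2.* Put $w(t,z)=\mathbb E\psi(cDF(z+\sqrt{1-t}\,\xi))$. This function is smooth and nonnegative, and $\partial_tw+2\operatorname{trace}\mathsf Lw=0$. By (P3), $\mathsf Lw\succeq0$. Since $g^{-1}\preceq I$, it follows that $\partial_tw+\frac12\Delta_\Sigma w\le0$. Thus $w(t,\zeta_t)$ is a nonnegative local supermartingale, and $\mathbb Ew(1,\zeta)\le w(0,0)$.

*Property 3.* We recall the comparison argument of [5]. Let $k_t(x)=(2\pi t)^{-d}e^{-|x|^2/(2t)}$. Since $\Delta_\Sigma|x|^2=4d$ and $\big|\nabla_\Sigma|x|^2\big|\le2|x|$,
$$\tfrac12\Delta_\Sigma k_t\le\Big(-\frac dt+\frac{|x|^2}{2t^2}\Big)k_t=\partial_tk_t.$$
Let $h_t(x,x')$ be the heat kernel of $\Sigma$, which is continuous and symmetric. Along Brownian motion started at $x$, the function $k_{1+\epsilon-t}$ is a nonnegative local supermartingale for $t\le1$. Therefore
$$k_{1+\epsilon}(x)\ge\int_\Sigma h_1(x,x')\,k_\epsilon(x')\,d\mathrm{vol}(x').$$
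Because $\Sigma$ is smooth of real dimension $2d$, the integral of $k_\epsilon$ over any small neighborhood of $0$ tends to $1$ as $\epsilon\to0$. Hence $h_1(0,x)\le k_1(x)$.

The Lebesgue density of $\zeta$ is consequently at most
$$(2\pi)^{-d}e^{-|z|^2/2}\exp\Big(2\psi(DF(z))-\tfrac12|F(z)|^2\Big).$$
The first factor is the density of $\xi$. Dividing by it, taking logarithms and averaging over $\zeta$ proves the claim. ∎

**Lemma A.3.** *Under Assumption 3.1, let $\mathcal P\subset\mathcal D^N$ be compact and nonempty, and let $c,\tau>0$. Then*
$$\mathbb E\max_{\mathbf p\in\mathcal P}\psi\big(c\,DG_{\mathbf p}(u+\xi\sinh\tau)\big)\le\mathbb E\max_{\mathbf p\in\mathcal P}\psi\big(c\,e^{(q-1)\tau}DG_{\mathbf p}(u)\big).$$

*Proof.* Let $v$ be an independent copy of $u$, and put $u_\theta=u\cos\theta+v\sin\theta$. The matrix $DG_{\mathbf p}(u_\theta)$ is a trigonometric polynomial of degree at most $q-1$. Hence $w^{q-1}DG_{\mathbf p}(u_\theta)$ is a polynomial in $w=e^{i\theta}$. By (P3), the continuous function
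$$w\mapsto\max_{\mathbf p\in\mathcal P}\psi\big(c\,e^{(q-1)\tau}w^{q-1}DG_{\mathbf p}(u_\theta)\big)$$
is subharmonic on $\mathbb C$. Its mean over $|w|=e^{-\tau}$ is therefore at most its mean over $|w|=1$.

For real $\theta$, the vector $u_\theta$ has the law of $u$, and
$$u_{\theta+i\tau}=u_\theta\cosh\tau+i\,u_{\theta+\pi/2}\sinh\tau$$
has the law of $u+\xi\sinh\tau$. Taking expectations of the two circle means finishes the proof. ∎

### A.3. Upper bounds

Fix a policy and write $\mathcal I=\mathrm{EIG}(\mathbf p)$. This is finite by (F2) and Assumption 3.1. Fix $a,\tau>0$, and put $s=\sinh\tau$ and $\rho=1/\cosh\tau$.

Conditionally on $(u,y)$, the designs are determined. Draw $\zeta$ from Lemma A.2 for the map
$$F(z)=a\big(G_{\mathbf p}(u+sz)-G_{\mathbf p}(u)\big).$$
Define
$$Z=u+s\zeta,\qquad X=DG_{\mathbf p}(Z),\qquad R=\operatorname{Re}G_{\mathbf p}(Z)-G_{\mathbf p}(u),\qquad V=\mathbb E|R|^2.$$
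Let $K$ be the expected divergence of the conditional law of $\zeta$ from the law of $\xi$. Lemma A.2 gives
$$\mathbb E[R\mid u,y]=0,\qquad\mathbb E|\operatorname{Im}G_{\mathbf p}(Z)|^2=V,\qquad K+a^2V\le2\,\mathbb E\psi(asX),\tag{A.4}$$
$$\mathbb E\psi(cX)\le\mathbb E\psi\big(c\,DG_{\mathbf p}(u+s\xi)\big)\quad\text{for all }c>0.\tag{A.5}$$

**Lemma A.4.** *Let $\phi:\mathbb C^d\to(0,\infty)$ satisfy $\mathbb E\phi(u+s\xi)\le1$, and assume that $\log\phi(Z)$ is integrable. Then*
$$(1-\rho)\,\mathcal I\le(1+\rho)K+\tfrac12V-\mathbb E\log\phi(Z).$$

*Proof.* For $z\in\mathbb C^d$, let
$$\ell(y\mid z)=(2\pi)^{-Nk/2}\exp\big(-\tfrac12|y-\operatorname{Re}G_{\mathbf p(y)}(z)|^2\big).$$
This is a probability density in $y$, because $p_n$ depends only on earlier observations. For real $z$ it is the likelihood. Put $\ell(y)=\mathbb E\,\ell(y\mid u)$ and $L_y(z)=\ell(y\mid z)/\ell(y)$.

Let $P$ be the law of $(y,u,Z)$. Let $Q$ be the law of a triple $(y,u,z)$ in which $u$ follows the prior, $z=u+s\xi$, and $y$ has density $\ell(y)$ independently of $(u,z)$. The chain rule gives $D_{\rm KL}(P\|Q)=\mathcal I+K$.

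Under $Q$, the vectors $u$ and $\rho\operatorname{Re}z$ are standard Gaussian with correlation $\rho$, and $\operatorname{Im}z$ is independent of both. For each $y$, the prior mean of $L_y(u)$ is $1$. Applying (F3) for fixed $y$ and then Jensen's inequality in $y$, we get
$$\mathbb E_Q\big[(L_y(u)L_y(z)\phi(z))^{1/(1+\rho)}\big]\le\big(\mathbb E_Q[L_y(z)\phi(z)]\big)^{1/(1+\rho)}=\big(\mathbb E_Q\phi(z)\big)^{1/(1+\rho)}\le1.$$
Now (F1) yields
$$\mathbb E\log L_y(u)+\mathbb E\log L_y(Z)+\mathbb E\log\phi(Z)\le(1+\rho)(\mathcal I+K).$$
The first term equals $\mathcal I$. For the second, note that
$$\log L_y(Z)=\log L_y(u)+\eta\cdot R-\tfrac12|R|^2.$$
The noise $\eta$ is a function of $(u,y)$, so $\mathbb E[\eta\cdot R]=0$ by (A.4). The second term is therefore $\mathcal I-V/2$. Rearranging proves the lemma. ∎

*Proof of (3.4) and of the upper bounds in (3.1) and (3.3).* Take $\phi=1$ and $a^2=1/(2+2\rho)$. Then $as=b_\tau$. Lemma A.4 and (A.4) give
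$$(1-\rho)\,\mathcal I\le(1+\rho)(K+a^2V)\le2(1+\rho)\,\mathbb E\psi(b_\tau X).$$
Since $(1+\rho)/(1-\rho)=\coth^2(\tau/2)$, inequality (A.5) proves (3.4).

Next apply Lemma A.3, with $\mathcal P=\{\mathbf p\}$ for a fixed design and $\mathcal P=\mathcal D^N$ for a policy. We have $b_\tau\le\frac\tau2e^\tau$. For $\tau=0.46/q$,
$$b_\tau e^{(q-1)\tau}\le\frac{0.23\,e^{0.46}}q<\frac1{eq},\qquad2\coth^2(\tau/2)\le2+\frac8{\tau^2}\le40q^2.$$
Both upper bounds follow. ∎

*Proof of (3.2).* Let the design be fixed. We gain a factor of two by using the fact that $\operatorname{Im}G_{\mathbf p}(Z)$ is small, which is unlikely under $Q$. Take $a=1$ and
$$\phi(z)=\exp\Big(\psi\big(\beta_0s\,DG_{\mathbf p}(z)\big)-\tfrac12|\operatorname{Im}G_{\mathbf p}(z)|^2\Big).$$

We first check that $\mathbb E\phi(u+s\xi)\le1$. The real polynomial map $F_0(u,v)=\operatorname{Im}G_{\mathbf p}(u\cosh\tau+isv)$ has degree at most $q$. Let $T$ be the value of $DG_{\mathbf p}$ at $u\cosh\tau+isv$. Then $DF_0=[\,\cosh\tau\operatorname{Im}T,\ s\operatorname{Re}T\,]$, and so
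$$DF_0DF_0^\top\succeq s^2\operatorname{Re}(TT^*)=\tfrac{s^2}2\big(TT^*+\overline{TT^*}\big).$$
Concavity of $\log\det$ gives $\psi(\beta_0DF_0)\ge\psi(\beta_0sT)$. Lemma A.1, applied to $F_0$, now proves the required bound.

Lemma A.4 and (A.4) give
$$(1-\rho)\,\mathcal I\le(1+\rho)K+V-\mathbb E\psi(\beta_0sX)\le\mathbb E\big[2(1+\rho)\psi(sX)-\psi(\beta_0sX)\big].$$
By (P1), we have $2\psi(sX)-\psi(\beta_0sX)\le\psi(sX/\beta_0)$ and $\psi(sX)\le\psi(sX/\beta_0)$. Together with (A.5) and Lemma A.3, this yields
$$\mathcal I\le\frac{1+2\rho}{1-\rho}\,\Lambda_\beta(\mathbf p),\qquad\beta=\frac{s\,e^{(q-1)\tau}}{\beta_0}\le q\,e^{q\tau}.$$
Choose $e^\tau=8/\delta$. The prefactor is then $1+3/(\cosh\tau-1)\le1+\delta$. ∎

### A.4. Proof of Theorem 3.5

Write $I[F]=I(u;F(u)+\eta)$. The observation $F(u)+F'(u)+\eta$ can be formed from the two conditionally independent observations $\sqrt2F(u)+\eta_1$ and $\sqrt2F'(u)+\eta_2$. With (F2), this gives
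$$I[F+F']\le I[\sqrt2F]+I[\sqrt2F']\le2I[F]+\mathbb E|F'(u)|^2.\tag{A.6}$$
Let $g_n$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $G_{\mathbf p}$. Then $\varepsilon_q=\sum_{n>q}ng_n$, so $\mathbb E|G_{\mathbf p}-P_q|^2\le\varepsilon_q/2$.

Let $\Lambda$ and $\Lambda'$ be the criteria of $G_{\mathbf p}$ and $P_q$ at $\beta=1/(eq)$. By (P2), each is at most twice the other plus $\varepsilon_q/(eq)^2$. Applying (3.1) to $P_q$ and using (A.6), we get
$$I[G_{\mathbf p}]\le80q^2\Lambda'+\tfrac12\varepsilon_q\le160q^2\Lambda+12\varepsilon_q,$$
$$\Lambda\le2I[P_q]+\varepsilon_q\le4I[G_{\mathbf p}]+2\varepsilon_q.$$
This proves (3.5).

Now assume (3.6), and take $q=\lceil16m^2B^2\rceil$ for an integer $m\ge1$. Then
$$S(mB)^{2m}\ge\sum_nn(n-1)\cdots(n-m+1)\,g_n\ge(q/2)^{m-1}\varepsilon_q.$$
Hence $\varepsilon_q\le SB^2m^28^{1-m}\le SB^22^{1-m}$. Choose $m=1+\lceil\log_2(2+SB^2/\varepsilon)\rceil$. ∎

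### A.5. Proof of Theorem 4.1

Fix $\mathbf p\in\mathcal D^N$ and write $\Lambda=\Lambda_{1/(eq)}$. Stack the matrices $A_i(p_n)$ into $A_i\in\mathbb R^{r\times J}$, so that $\widetilde\Lambda(\mathbf p)=M^{-1}\sum_i\psi(A_i)$. Put $X=DG_{\mathbf p}(u^{(i)})/(eq)$, and let $W$ have columns $v^{(i,j)}$.

*Finite differences.* The process $\theta\mapsto G_{\mathbf p}(u\cos\theta+v\sin\theta)$ is stationary and is a trigonometric polynomial of degree at most $q$. By Parseval's identity, its $j$th derivative has second moment at most $q^{2j}NS$ for $j\ge1$. Taylor's formula gives
$$\mathbb E\|A_i\|^2\le NS,\qquad\mathbb E\big\|A_i-XW/\sqrt J\big\|^2\le\tfrac14h^2q^2NS.$$
The gradient of $\psi$ has at most $r$ nonzero singular values, each at most $\frac12$. So $\psi$ is $\frac{\sqrt r}2$-Lipschitz, and our choice of $h$ gives
$$\big|\mathbb E\psi(A_i)-\mathbb E\psi(XW/\sqrt J)\big|\le\varepsilon/4.$$

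*Ensemble size.* Concavity of $\log\det$ gives $\mathbb E_W\psi(XW/\sqrt J)\le\psi(X)$. For the reverse bound, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $XX^\top$. Then $e^{2\psi(XW/\sqrt J)}$ has the law of the Gram determinant of the vectors $(\mathbf e_l,\sqrt{\lambda_l/J}\,w_l)$. Here the $\mathbf e_l$ are the coordinate vectors of $\mathbb R^r$, and the $w_l\in\mathbb R^J$ are independent standard Gaussians.

By Gram–Schmidt, this determinant is at least $\prod_l(1+\lambda_l\chi^2_{J-l+1}/J)$. We have $\exp\mathbb E\log\chi_n^2\ge1/\mathbb E[1/\chi_n^2]=n-2$, and $J-l-1\ge J/2$. Convexity of $x\mapsto\log(1+\lambda e^x)$ therefore yields
$$\mathbb E_W\psi(XW/\sqrt J)\ge\psi(X/\sqrt2)\ge\tfrac12\psi(X).$$

*Number of ensembles.* We have $0\le\psi(A_i)\le\frac r2\log(1+\|A_i\|^2/r)$, so $\mathbb E\,e^{2\psi(A_i)/r}\le1+S$. Bernstein's inequality for subexponential variables [22, Theorem 2.8.1] gives, with an absolute constant $c>0$,
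$$\mathbb P\big(|\widetilde\Lambda(\mathbf p)-\mathbb E\widetilde\Lambda(\mathbf p)|>\varepsilon/4\big)\le2\exp\Big(-\frac{cM\varepsilon^2}{r^2\log^2(1+S)}\Big).$$
By a union bound, with probability at least $1-\alpha$,
$$\tfrac12\Lambda(\mathbf p)-\tfrac\varepsilon2\le\widetilde\Lambda(\mathbf p)\le\Lambda(\mathbf p)+\tfrac\varepsilon2\qquad\text{for all }\mathbf p\in\mathcal D^N.$$

*Greedy selection.* Regard $\widetilde\Lambda$ as a set function on $N$ copies of $\mathcal D$. It is an average of log-determinants of the identity plus sums of positive semidefinite matrices. It is therefore monotone and submodular, and it vanishes on the empty set. For such a function, $N$ greedy steps attain at least the fraction $1-1/e$ of the maximum over sets of size $N$ [18].

On the event above, (3.1) now gives for every $\mathbf p\in\mathcal D^N$
$$\mathrm{EIG}(\mathbf p^\dagger)\ge\widetilde\Lambda(\mathbf p^\dagger)-\frac\varepsilon2\ge\frac{1-1/e}2\,\Lambda(\mathbf p)-\varepsilon\ge\frac{1-1/e}{80q^2}\,\mathrm{EIG}(\mathbf p)-\varepsilon.$$
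Finally, $80/(1-1/e)<127$. ∎
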